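# The Policy Iteration Algorithm Can Stall Forever on the Fluid Scale of a Re-entrant Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy iteration is considered for the nonidling scheduling of a re-entrant line with exponential distributions, load less than one, and cost equal to the total population. It is known that if the initial policy has an $L_2$-stable fluid model, then the algorithm converges to a policy which is optimal for both the network and its fluid model. We ask whether the fluid costs of the iterates converge to the optimal fluid cost. For one station with two buffers they do, since the algorithm terminates after one step from any initial policy. For one station with three or more buffers they need not change at all. Consider the continuous randomized feedback laws which are invariant under doubling of the state, serve every buffer, and point into the orthant at its boundary. For a Baire-generic initial law in this class, all of the iterates have the same, strictly suboptimal, fluid model. The conclusion extends to every scheme which improves the policy state by state, including natural policy gradient.**

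**For lines with $d$ stations and at least $d+2$ buffers, in which the last buffer shares its station, a stable initial policy is constructed which stalls in the same way on an open set of fluid states, along a sequence of scales.**

***Index Terms*—Fluid limits, Howard's algorithm, Markov decision processes, multiclass queueing networks, policy iteration algorithm.**

## I. Introduction

The policy iteration algorithm (PIA) of Howard [1] alternates between solving Poisson's equation and minimizing over actions. It generates policies $\{w_n\}$ and relative value functions $\{h_n\}$. Its convergence for average cost problems with unbounded cost was established by Meyn [2], who applied the theory to re-entrant lines.

In that application $h_n(x)$ grows as $|x|^2$, and its leading term is the total cost of draining the fluid model under $w_n$. Suppose that the fluid model for $w_0$ is $L_2$-stable. It is shown in [2, Ths. 5.1, 7.2] that the fluid costs do not increase with $n$, that any limiting policy is optimal for the fluid model, and that
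$$h_n(x)\to h_*(x)\qquad\text{for each fixed }x, \tag{1}$$
where $h_*$ solves the optimality equation. These results leave open whether the decreasing fluid costs converge to the optimal one. That is, can the two limits be exchanged, so that
$$\lim_{n\to\infty}\ \limsup_{|x|\to\infty}\ \frac{h_n(x)-h_*(x)}{|x|^2}=0\,? \tag{2}$$
This asks whether a fixed number of iterations produces a policy which recovers almost optimally from any large backlog.

A fixed number of steps of value iteration cannot alter the quadratic term of the initial function, which is one reason to initialize that algorithm with the fluid value function [3]. Policy iteration evaluates each policy over the infinite horizon, and is not limited in this way. Convergence rates for natural policy gradient in queueing models are given in [4], [5]. They concern the steady-state cost, which does not detect the failure of (2). Exponential lower bounds for the PIA are known for specially designed finite models [6]. For discretized Hamilton–Jacobi–Bellman equations, convergence on a fixed mesh is studied in [7], [8]. We know of no earlier treatment of (2).

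We obtain the following results for a line with $d$ stations, $K$ buffers, and load less than one.

1) If $d=1$ and $K=2$, then the PIA reaches the optimal policy in one step from any nonidling policy.
2) If $d=1$ and $K\ge3$, then (2) fails for a dense $G_\delta$ set in a natural class of continuous initial feedback laws. In fact $h_n(x)=h_0(x)+o(|x|^2)$ for every $n$, and every $w_n$ has the same fluid model as $w_0$.
3) If $K\ge d+2$ and the last buffer shares its station, then (2) fails for some $L_2$-stable deterministic initial policy.

Our main result, Theorem 6.1, establishes 2). It holds for all arrival and service rates with load less than one.

The cause is roughness of the fluid value function $V$ of $w_0$. Under any improved policy, $V$ plus the accumulated cost is a supermartingale along the fluid limit. If $V$ oscillates sufficiently across the trajectories of $w_0$, then a path which leaves its trajectory makes more upcrossings than Doob's inequality permits. The improved policy therefore retains the old trajectories, and the argument repeats.

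It is known that the value function of a fixed policy can be nowhere differentiable [9]–[11]. Our series of cosines is of the Weierstrass type, and the category argument is in the tradition of Orlicz's theorem on generic uniqueness for differential equations [12]. What is new here is that such roughness arises generically in a network with linear dynamics and linear cost, and that it reproduces itself under exact policy improvement.

The remainder of the paper is organized as follows. Section II describes the model, and Section III treats two buffers. Section IV derives the supermartingale property, and Section V constructs rough value functions. These are applied to one station in Section VI and to several stations in Section VII.

## II. The Network and the Algorithm

### A. Re-entrant Lines

We use the model of [2, Sec. VII]. Customers arrive at rate $\lambda>0$ and visit buffers $1,\dots,K$ in order. Buffer $k$ is served at station $s(k)\in\{1,\dots,d\}$ at rate $\mu_k$. Time is scaled so that $\lambda+\sum_k\mu_k=1$. We assume throughout that
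$$\rho_m:=\lambda\sum_{k:\,s(k)=m}\mu_k^{-1}<1,\qquad 1\le m\le d.$$
The state space is $\mathbf X=\mathbb Z_+^K$, and the cost is the $\ell_1$ norm $|x|$. Put $\delta_0=e^1$ and $\delta_k=e^{k+1}-e^k$, where $e^{K+1}=0$. Write $\Delta_kf(x)=f(x+\delta_k)-f(x)$.

A *policy* $w$ is stationary, nonidling, and possibly randomized. It serves buffer $k$ with probability $w^k(x)$. These probabilities vanish at empty buffers and sum to one at each nonempty station. The state process $\boldsymbol\Phi$ has the transition law
$$P_wf=f+\lambda\Delta_0f+\sum_{k=1}^K\mu_kw^k\Delta_kf .$$

Let $\sigma$ be the first time $t\ge0$ at which $\Phi_t=0$. We call $w$ *stable* if
$$Q_w(x):=\mathsf E_x\Big[\sum_{t<\sigma}|\Phi_t|\Big]\le C|x|^2 .$$
Here and below $C$ is a finite constant which may change from line to line. For deterministic policies, stability is equivalent to $L_2$-stability of the fluid model [13], [2, Th. 7.1]. In particular, the last buffer-first served policy is stable [14].

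A stable policy has a finite steady-state cost $\eta_w$. Its relative value function
$$h_w(x)=\mathsf E_x\Big[\sum_{t<\sigma}(|\Phi_t|-\eta_w)\Big]$$
vanishes at zero and solves Poisson's equation $P_wh_w=h_w-|x|+\eta_w$.

Let $\mathcal Q$ denote the functions satisfying $|f(x)|\le C(1+|x|^2)$. The next two lemmas use standard arguments, and are proved in the Appendix.

*Lemma 2.1:*

1) If $f\in\mathcal Q$ is bounded from below and $P_wf\le f-\gamma|x|+b$ for some $\gamma>0$ and $b<\infty$, then $w$ is stable.
2) If $w$ is stable, then $h_w\in\mathcal Q$ is bounded from below, and $\mathsf E_x[\sigma]\le C|x|$.
3) If $w$ is stable, $f\in\mathcal Q$, and $P_wf\le f-|x|+b$, then $\eta_w\le b$ and $h_w\le f-f(0)+(b-\eta_w)\mathsf E_x[\sigma]$. The same holds with all three inequalities reversed.
4) If $d=1$, then every policy is stable, with $\eta_w\le C$ and $|h_w(x)|\le C|x|^2$ uniformly in $w$.

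*Lemma 2.2:* The optimality equation
$$\eta_*+h_*(x)=|x|+\min_wP_wh_*(x) \tag{3}$$
has a unique solution with $h_*\in\mathcal Q$ bounded from below and $h_*(0)=0$. It is the relative value function of a stable minimizing policy $w^*$, and
$$0\le h_*(x+e^k)-h_*(x)\le C(1+|x|),\qquad 1\le k\le K .$$

### B. Policy Improvement

Write $h_n=h_{w_n}$ and $\eta_n=\eta_{w_n}$. We call $\{w_n\}$ an *improving sequence* if $w_0$ is stable and, for every $n$ and $x$,
$$P_{w_{n+1}}h_n(x)\le P_{w_n}h_n(x)=h_n(x)-|x|+\eta_n . \tag{4}$$
The PIA is the case in which $w_{n+1}$ is a deterministic minimizer of the left-hand side. Natural policy gradient with exact evaluation also satisfies (4), for any nonnegative state-dependent step sizes.

By Lemmas 2.1 and 2.2, every $w_n$ is stable, and for some constants $C_n$,
$$h_*(x)-C_n|x|\le h_n(x)\le h_0(x)+C_n|x| . \tag{5}$$

### C. Velocities and Workload

Let $\Omega$ be the open positive orthant. Let $\mathcal U$ be the set of allocations $a\in\mathbb R_+^K$ which sum to one at each station. The mean velocity under $a$ is
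$$v(a)=\lambda\delta_0+\sum_{k=1}^K\mu_ka_k\delta_k .$$
This affine map is one-to-one. Hence the space $\Lambda$ spanned by differences of elements of $v(\mathcal U)$ has dimension $K-d$.

The workload at station 1 and the associated *clock* are the linear functions
$$W(x)=\sum_kx_k\sum_{j\ge k:\,s(j)=1}\mu_j^{-1},\qquad \tau(x)=-\frac{W(x)}{1-\rho_1}.$$
We have $\tau(v(a))=1$ for $a\in\mathcal U$, so $\tau$ vanishes on $\Lambda$. When $d=1$ we write $\rho=\rho_1$, and $W(x)$ is then comparable to $|x|$ on the orthant.

## III. A Station with Two Buffers

With one station and two buffers, the switching function of any policy solves a balance equation with a positive source. This determines its sign.

*Theorem 3.1:* Suppose that $d=1$ and $K=2$. For any policy $w$, and any $x$ with $x_1,x_2\ge1$,
$$D(x):=\mu_1\Delta_1h_w(x)-\mu_2\Delta_2h_w(x)\ge\mu_2 .$$
Hence one step of the PIA from any policy gives priority to buffer 2, and this policy is optimal.

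*Proof:* Let $\mathbf X^\circ=\{x_1,x_2\ge1\}$, and set $D=0$ elsewhere. Put $\mathcal L_k=\lambda\Delta_0+\mu_k\Delta_k$, and define $B_k=\mathcal L_kh_w+|x|-\eta_w$ on $\{x_k\ge1\}$.

On $\mathbf X^\circ$ we have $B_1-B_2=D$, and Poisson's equation gives $w^1B_1+w^2B_2=0$. If only buffer $k$ is nonempty, it gives $B_k=0$. Thus $B_1=w^2D$ and $B_2=-w^1D$ wherever these functions are defined.

The operators $\mathcal L_1$ and $\mathcal L_2$ commute on $\mathbf X^\circ$, so that
$$\mathcal L_2B_1-\mathcal L_1B_2=(\mathcal L_2-\mathcal L_1)|x|=-\mu_2 .$$
On substituting for $B_1$ and $B_2$, this becomes
$$\lambda\Delta_0D+\mu_1\Delta_1(w^1D)+\mu_2\Delta_2(w^2D)=-\mu_2\qquad\text{on }\mathbf X^\circ. \tag{6}$$

Let $\hat P$ be the kernel of the chain which moves from $y$ to $y-\delta_0$ with probability $\lambda$, moves to $y-\delta_k$ with probability $\mu_kw^k(y)$, and otherwise stays at $y$. The chain is killed on leaving $\mathbf X^\circ$. Then (6) reads $D(x)=\mu_2+\sum_yD(y)\hat P(y,x)$, and iteration gives
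$$D(x)\ge\mu_2+\sum_yD(y)\hat P^n(y,x),\qquad n\ge1 .$$
Before killing, the increments of $W$ under $\hat P$ are bounded and have mean $1-\rho>0$. Hence $\hat Pe^{-\theta W}\le\beta e^{-\theta W}$ for some $\theta>0$ and $\beta<1$, which implies that
$$\hat P^n(y,x)\le\beta^ne^{\theta(W(x)-W(y))}.$$
Since $D\in\mathcal Q$, the last sum vanishes as $n\to\infty$. This proves the bound.

The minimizing action is therefore to serve buffer 2 whenever possible. Taking $w$ to be this priority policy shows that its relative value function solves (3). □

## IV. Fluid Limits of Improved Policies

Fix scales $r_i\to\infty$ and initial states with $x^i/r_i\to x$. The policy may depend on $i$. The linearly interpolated processes $\Phi_{r_it}/r_i$ are Lipschitz with constant 2, and hence tight. Any weak limit point $\phi$ is called a *fluid limit* from $x$.

The process $\Phi_t-\sum_{t'<t}v(w(\Phi_{t'}))$ is a martingale with bounded increments, so it vanishes on this scale. This gives the following familiar facts [15].

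F1) The clock $\tau(\phi(t))$ increases at unit rate while $\phi\in\Omega$. If $d=1$, then $W(\phi(t))=(W(x)-(1-\rho)t)^+$ for all $t$.

F2) Let $G\subset\Omega$ be open and $u:G\to\mathcal U$ continuous. Suppose that the allocation used at $y^i$ converges to $u(y)$ whenever $y^i/r_i\to y\in G$. Then $\dot\phi=v(u(\phi))$ while $\phi\in G$.

Functions $f_i$ on $\mathbf X$ are said to have *profile* $F$ on a set $G$ if $f_i(y^i)/r_i^2\to F(y)$ whenever $y^i/r_i\to y\in G$. If $G$ is relatively open in $\mathbb R_+^K$ and $F$ is continuous, this convergence is uniform on compact subsets.

For a continuous function $M$ on a compact interval, let $\mathcal N(M,q)$ be the largest number of nonoverlapping subintervals over each of which $M$ rises by at least $q$. We call $M$ *calm* if $q^3\mathcal N(M,q)\to0$ as $q\downarrow0$.

*Lemma 4.1:* A bounded continuous supermartingale is almost surely calm.

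*Proof:* Let $q\le1$. A rise of size $q$ contains an upcrossing of one of at most $C/q$ intervals in a grid of mesh $q/2$. By Doob's inequality, each of these intervals is upcrossed at most $C/q$ times in expectation. Hence $\mathsf E[\mathcal N(M,q)]\le C/q^2$, and $\sum_m8^{-m}\mathcal N(M,2^{-m})<\infty$ a.s. The result follows since $\mathcal N$ is monotone in $q$. □

*Lemma 4.2:* Suppose that $\{f_i\}$ has a continuous profile $F$ on a relatively open set $G\subset\mathbb R_+^K$. Suppose that there is a constant $b$ such that, for each compact $G'\subset G$ and all large $i$, the $i$th policy satisfies $Pf_i\le f_i-|x|+b$ on $\mathbf X\cap r_iG'$. For a fluid limit $\phi$, put
$$M(t)=F(\phi(t))+\int_0^t|\phi(t')|\,dt' . \tag{7}$$

1) If $G=\mathbb R_+^K$, then $M$ is a supermartingale in the filtration of $\phi$.
2) Almost surely, each $t>0$ with $\phi(t)\in G$ has a neighborhood on which $M$ is calm. If $F$ is locally Lipschitz, then $M$ is also nonincreasing there.

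*Proof:* Let $t_1<t_2$, and let $Y\ge0$ be a bounded continuous functional of the path up to time $t_1$. Sum the drift inequality from $\lceil r_it_1\rceil$ to $\lceil r_it_2\rceil$, multiply by $Y$, and divide by $r_i^2$. On taking expectations and limits we obtain $\mathsf E[Y(M(t_2)-M(t_1))]\le0$. This proves 1).

For 2), take rational $y$, $\epsilon$, and $t_0$ such that the closed ball in $\mathbb R_+^K$ of radius $3\epsilon$ about $y$ lies in $G$. Put $g=(\epsilon-|\phi(t_0)-y|)^+$. If $g>0$, the path stays within $2\epsilon$ of $y$ during $[t_0,t_0+\epsilon/2]$. The same argument with $Yg$ in place of $Y$ shows that $gM$ is a bounded supermartingale on this interval.

It is calm by Lemma 4.1. If $F$ is locally Lipschitz, it also has finite variation. Its martingale part is then constant, so it is nonincreasing. Each time in question is interior to one of these countably many intervals with $g>0$. □

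## V. Corrugated Feedback Laws

From now on we impose the following condition. For $d=1$ it means simply that $K\ge3$.

A1) $K\ge d+2$, and buffer $K$ shares its station with another buffer.

Let $\ell(x)=\sum_kx_k$. Since $\ell(v(a))=\lambda-\mu_Ka_K$, condition A1) says that $\dim\Lambda\ge2$ and that $\ell$ does not vanish on $\Lambda$. The linear functionals whose restriction to $\Lambda$ is a multiple of $\ell$ then form a proper subspace. Choose a basis $\zeta_1,\dots,\zeta_K$ of the dual of $\mathbb R^K$ outside this subspace. There are vectors $\xi_j\in\Lambda$ with
$$\zeta_j(\xi_j)=0,\qquad \ell(\xi_j)=1 . \tag{8}$$
Extend both sequences periodically in $j$.

### A. The Construction

Fix $T\in\mathbb R$, and let $\Pi=\{\tau=T\}$. Let $\bar v$ be a smooth vector field on the slab $\{T-1\le\tau\le T\}$. We assume that it takes values in the affine hull of $v(\mathcal U)$ and is constant off a compact set.

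For $z\in\Pi$, let $\Gamma(t,z)$ be the point with clock value $t$ on the integral curve of $\bar v$ through $z$. The derivative in $z$ satisfies $D\Gamma(t,z)=I+O(T-t)$ uniformly. It maps $\Lambda$ into $\Lambda$, because differences of values of $\bar v$ lie in $\Lambda$.

For $j\ge2$, put $A_j=16^{-j}$ and $I_j=[T-2^{1-j},T-2^{-j}]$. Choose smooth functions $\alpha_j\ge0$, supported in the interior of $I_j$, with $\int\alpha_j=A_j$ and $|\alpha_j'|\le C4^{-j}$. Given $\varepsilon>0$ and frequencies $N_j$, define the shears
$$\Theta_t(z)=z+\varepsilon\alpha_j(t)\cos(N_j\zeta_j(z))\,\xi_j,\qquad t\in I_j .$$
For all other $t$, let $\Theta_t$ be the identity. By (8), the shear preserves $\zeta_j$, and so it is inverted by changing the sign of $\varepsilon$.

Exactly one of the curves $t\mapsto\Gamma(t,\Theta_t(z))$ passes through each point $x$ of the slab. We denote its endpoint $z$ by $Z(x)$. The map $Z$ is continuous, and it is smooth on $\{\tau<T\}$. At the point $\Gamma(t,y)$ with $t\in I_j$, the curves have velocity
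$$\tilde v=\bar v+\varepsilon\alpha_j'(t)\cos(N_j\zeta_j(y))\,D\Gamma(t,y)\xi_j ,$$
and elsewhere $\tilde v=\bar v$.

The field $\tilde v$ is continuous and takes values in the affine hull of $v(\mathcal U)$. It agrees with $\bar v$ on both faces of the slab. It is smooth on $\{\tau<T\}$, so these curves are its only integral curves. Moreover, $|\tilde v-\bar v|\le C\varepsilon$ *whatever the frequencies*.

The extra cost incurred during $I_j$ is
$$\begin{aligned}R_j(z)&:=\int_{I_j}\ell\big(\Gamma(t,\Theta_t(z))-\Gamma(t,z)\big)\,dt\\&=\varepsilon A_j\big[\cos(N_j\zeta_j(z))+O(2^{-j})\big],\end{aligned} \tag{9}$$
where the estimate is uniform in $z$ and $N_j$.

Let $U(x)$ be the integral of $\ell$ along the curve from $x$ to $\Pi$. With $z=Z(x)$,
$$U(x)-\sum_jR_j(z)=\int_{\tau(x)}^T\ell(\Gamma(t,z))\,dt-\int_{T-1}^{\tau(x)}\ell\big(\Gamma(t,\Theta_t(z))-\Gamma(t,z)\big)\,dt . \tag{10}$$
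The right-hand side is a smooth function of $x$ on $\{\tau<T\}$.

### B. Two Consequences

The first result shows that a calm path cannot move across the curves.

*Lemma 5.1:* Let $H_0$ be continuous on a compact set $\Sigma\subset\Pi$. For $j\ge2$, let $S_j$ be a continuous function on $\Sigma$ which depends on the frequencies only through $N_j$. Suppose that for all large $j$, whatever the value of $N_j$,
$$|S_j(z)-\varepsilon A_j\cos(N_j\zeta_j(z))|\le\tfrac12\varepsilon A_j,\qquad z\in\Sigma . \tag{11}$$
Then the frequencies can be chosen so that $H=H_0+\sum_jS_j$ has the following property. If $z(t)\in\Sigma$ and $B(t)\in\mathbb R$ are Lipschitz on a compact interval, and $H(z(t))+B(t)$ is calm, then $z(t)$ is constant.

*Proof:* Choose $N_j\ge A_j^{-3}$ inductively, so large that $H_0+\sum_{i<j}S_i$ varies by at most $A_j/j$ between points at distance at most $N_j^{-1/2}$.

Suppose that $z(t)$ is not constant. Then $\zeta_k(z(t))$ is nonconstant for some $k$. Hence there is a $c>0$ such that, for all large $j\equiv k\pmod K$, the function $\cos(N_j\zeta_j(z(t)))$ passes from $-1$ to $1$ on at least $2cN_j$ nonoverlapping intervals. At least $cN_j$ of these have length at most $C/N_j$.

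Over each such interval, $S_j$ rises by at least $\varepsilon A_j$. The later terms together fall by at most $3\varepsilon\sum_{i>j}A_i=\varepsilon A_j/5$. The earlier terms and $B$ change by at most $A_j/j+C/N_j$ when $j$ is large. Therefore
$$\mathcal N\big(H(z)+B,\ \varepsilon A_j/2\big)\ge cN_j\ge cA_j^{-3}$$
for infinitely many $j$, which contradicts calmness. □

The second shows that a trajectory which serves all buffers at once is never optimal.

*Lemma 5.2:* Let $w_0$ be stable, and suppose that its fluid limit from $x$ is a deterministic path $\psi$ on $[0,t_2]$. Suppose that on some interval $[t_1,t_2]$ we have $\psi\in\Omega$ and $\dot\psi=v(a(t))$, where $a(t)\in\mathcal U$ is continuous with positive entries. If $h_0$ has profile $V$ at $\psi(t_2)$, then whenever $x^i/r_i\to x$,
$$\limsup_{i\to\infty}\frac{h_*(x^i)}{r_i^2}<\int_0^{t_2}|\psi|\,dt+V(\psi(t_2)).$$

*Proof:* Take a smooth nonzero function $\omega\ge0$ supported in $(t_1,t_2)$. If $\omega$ is small in the $C^1$ norm, then on $[t_1,t_2]$ the path $\psi-\omega\xi_1$ lies in $\Omega$ and has velocity $v(\tilde a(t))$ with $\tilde a(t)\in\mathcal U$.

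Use $w_0$ until time $r_it_1$. Thereafter use $\tilde a(t/r_i)$ whenever all buffers are nonempty, and $w_0$ otherwise. The fluid limit is $\psi-\omega\xi_1$, whose cost is less than that of $\psi$ by $\int\omega$. From (3), under any nonidling control,
$$h_*(x^i)\le\mathsf E\Big[\sum_{t<n}|\Phi_t|+h_*(\Phi_n)\Big].$$
Take $n=\lceil r_it_2\rceil$, use $h_*\le h_0+C|x|$, and pass to the limit. □

## VI. A Station with Three or More Buffers

Throughout this section $d=1$. Let $\mathcal F$ be the set of continuous feedback laws $u:\mathbb R_+^K\setminus\{0\}\to\mathcal U$ such that

1) $u(2x)=u(x)$;
2) every entry of $u(x)$ is positive;
3) the $k$th entry of $v(u(x))$ is positive whenever $x_k=0$.

Condition 1) includes all laws which depend only on the direction of $x$. Such a $u$ is determined by its values on the compact shell
$$\mathcal S=\{x\in\mathbb R_+^K:-2\le\tau(x)\le-1\}.$$
With the supremum norm, $\mathcal F$ is an open subset of a complete metric space, and hence a Baire space. An example is given after the proof of Theorem 6.1.

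The policy $w[u]$ gives each nonempty buffer its share of $u(x)$, and gives the shares of the empty buffers to a largest buffer. The associated fluid equation is
$$\dot\psi=v(u(\psi)),\qquad\psi(0)=x . \tag{12}$$
By Peano's theorem and 3), solutions exist and lie in $\Omega$ for $0<t<t_x:=-\tau(x)$. They reach zero at time $t_x$, and we keep them there. When solutions are unique we denote them by $\psi^x$, and put
$$V(x)=\int_0^\infty|\psi^x(t)|\,dt .$$
Note that $V(2x)=4V(x)$. The scales $r_i$ in this section are powers of two. This loses no generality, since the initial condition $x$ is arbitrary.

*Theorem 6.1:* Suppose that $d=1$ and $K\ge3$. There is a dense $G_\delta$ subset of $\mathcal F$ on which (12) has unique solutions. Moreover, each $u$ in this set admits a $\gamma>0$ such that the following hold for every improving sequence with $w_0=w[u]$, and every $n\ge0$.

1) The only fluid limit of $w_n$ from $x$ is $\psi^x$.
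2) $h_n(x)=V(x)+o(|x|^2)$ as $|x|\to\infty$.
3) $h_n(x)\ge h_*(x)+\gamma|x|^2$ for all but finitely many $x$.
4) For each $\epsilon>0$ there are $R<\infty$ and a neighborhood of $u$, depending on $n$ and $\epsilon$, with the following property. Every improving sequence started from $w[u']$, with $u'$ in this neighborhood, satisfies $|h_n'(x)-V(x)|\le\epsilon|x|^2$ for $|x|\ge R$.

In particular, the PIA does not terminate, (2) fails, and (1) does not hold in the supremum norm weighted by $1+|x|^2$. The initial policy may be taken to be deterministic, on replacing $w_0$ by its first PIA iterate.

*Proof:* Call a path in $\mathbb R_+^K$ *draining* if it is Lipschitz with constant 2 and satisfies the workload identity in F1). Call $u$ *rigid* if (12) has unique solutions and the following holds: any random draining path $\phi$ from $x$, for which
$$V(\phi(t))+\int_0^t|\phi(t')|\,dt' \tag{13}$$
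is a supermartingale, equals $\psi^x$ a.s. By scaling, it is enough to check these conditions for $x\in\mathcal S$. We show that the rigid laws form the required set.

*Step 1: The rigid laws form a $G_\delta$.* The draining paths starting in $\mathcal S$ form a compact set. Uniform limits of solutions of (12), for convergent feedback laws, are again solutions. Hence for each $m$, the set of $u$ which admit two solutions from a common $x\in\mathcal S$ at distance at least $1/m$ is closed.

The laws with unique solutions therefore form a $G_\delta$ set $\mathcal F_1$. The same compactness shows that $\psi^x$ and $V(x)$ are jointly continuous in $(u,x)\in\mathcal F_1\times\mathbb R_+^K$.

Now consider those $u\in\mathcal F_1$ which admit a random draining path from some $x\in\mathcal S$, such that (13) is a supermartingale and $\mathsf E\|\phi-\psi^x\|_\infty\ge1/m$. The distributions of such paths are tight, and both properties pass to weak limits. This set is thus closed in $\mathcal F_1$. The rigid laws are what remains after removing these sets for all $m$.

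*Step 2: The rigid laws are dense.* By the Stone–Weierstrass theorem, any element of $\mathcal F$ can be approximated by some $\bar u\in\mathcal F$ which extends smoothly to $\{\tau<0\}$. Take $T=-1$, and extend $v(\bar u)$ from $\mathcal S$ to a field $\bar v$ as in Section V-A. Define $u$ on $\mathcal S$ by $v(u)=\tilde v$, and elsewhere by $u(2x)=u(x)$.

For small $\varepsilon$, and any frequencies, we have $u\in\mathcal F_1$ and $\|u-\bar u\|\le C\varepsilon$. The map $Z$ takes $\mathcal S$ into $\Sigma:=\mathcal S\cap\Pi$.

From $z\in\Sigma$, the trajectories of $u$ and $\bar u$ pass through the same point $z^{(k)}$ at each clock value $-2^{-k}$, $k\ge0$. This point is continuous in $z$ and does not depend on the frequencies. Let $\bar V$ be the fluid value function of $\bar u$. Adding the costs of the successive shells gives, for $x\in\mathcal S$ and $z=Z(x)$,
$$V(x)=U(x)+\bar V(z)+\sum_{k\ge1}4^{-k}\sum_jR_j(2^kz^{(k)}).$$
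Put $H_0=\bar V$ and
$$S_j(z)=\sum_{k\ge0}4^{-k}R_j(2^kz^{(k)}).$$
By (10), the function $V-H\circ Z$ is smooth on $\mathcal S\setminus\Pi$. Since $\sum_{k\ge1}4^{-k}=1/3$, the bound (11) follows from (9). Choose the frequencies as in Lemma 5.1.

Suppose that $\phi$ is a random draining path for which (13) is a supermartingale. By Lemma 4.1, (13) is calm. By Lemma 5.1, $Z(\phi(t))$ is then constant on every compact interval during which $\phi\in\mathcal S\setminus\Pi$. Since the clock advances at unit rate, $\phi$ solves (12) there. By scaling, the same is true in every shell, and by continuity $\phi=\psi^x$. Hence $u$ is rigid.

*Step 3: Rigidity implies 1)–4).* Let $u$ be rigid and let $u_i\to u$. For each $i$, let $\{w_{n,i}:n\ge0\}$ be an improving sequence started from $w[u_i]$. We prove the following by induction on $n$.

> Every fluid limit of $\{w_{n,i}\}$ from $x$ is $\psi^x$, and $\{h_{n,i}\}$ has profile $V$ on $\mathbb R_+^K$.

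The second assertion follows from the first. Indeed, iterate Poisson's equation for $\lceil r_it_x\rceil$ steps and divide by $r_i^2$. The accumulated cost converges to $V(x)$, and the other terms vanish by Lemma 2.1, part 4).

For $n=0$, we first show by induction on $k$ that $\phi_k(t)>0$ for a.e. $t<t_x$. Suppose that $0<t<t_x$ is a point of differentiability at which $\phi_k(t)=0$ and, if $k>1$, $\phi_{k-1}(t)>0$. Near this time buffer $k$ is not a largest buffer, so it receives at most its share. Buffer $k-1$, if there is one, receives at least its share. Hence $\dot\phi_k(t)$ is at least the $k$th entry of $v(u(\phi(t)))$, which is positive. This is impossible at a minimum of $\phi_k$.

Thus $\phi(t)\in\Omega$ for a.e. $t<t_x$. By F2), $\phi$ solves (12), and so $\phi=\psi^x$.

Suppose that the claim holds for $n$. By (4) and Lemma 4.2, with $f_i=h_{n,i}$, the process (13) is a supermartingale for every fluid limit of $\{w_{n+1,i}\}$. This limit is draining by F1), so it equals $\psi^x$ by rigidity. The induction is complete.

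Assertion 1) is the case $u_i=u$. Any sequence $x^i\to\infty$ has a subsequence for which $x^i/r_i$ converges in $\mathcal S$, for suitable powers of two $r_i$. Applying the claim to a sequence which violates 4) gives a contradiction, and 2) is a special case of 4). Finally, take a sequence attaining the limit superior below, and apply Lemma 5.2 to obtain
$$\limsup_{|x|\to\infty}\frac{h_*(x)-V(x)}{|x|^2}<0 .$$
Together with 2), this proves 3). □

Part 4) has a consequence for smooth laws. For any $n$ and $\epsilon$, there is an open dense set of initial laws for which $n$ iterations change $h(x)$ by at most $\epsilon|x|^2$ for large $|x|$. In particular, no bound on the number of iterations needed for a given fluid-scale accuracy holds uniformly over smooth initial laws.

Looking further ahead does not help. Let $\mathsf Tf=|x|+\min_wP_wf$, and suppose that $w_{n+1}$ minimizes $P_wf_n$, where $f_n=\mathsf T^kh_n$ for a fixed $k$. By monotonicity, $\mathsf Tf_n\le f_n+\eta_n$. Since jumps are bounded, $f_n$ has the same profile as $h_n$. Step 3 therefore applies with $f_n$ in place of $h_n$.

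To see how large the loss can be, fix $\bar y\in\Omega$ with $W(\bar y)=1$, and write $y=x/W(x)$. For small $\kappa>0$, the law with entries
$$u^k(x)=\mu_k^{-1}\Big[\lambda+(1-\rho)\sum_{j\le k}\big((1+\kappa)y_j-\kappa\bar y_j\big)\Big]$$
lies in $\mathcal F_1$. Its velocity is $-(1-\rho)[(1+\kappa)y-\kappa\bar y]$. As $\kappa\downarrow0$ its trajectories approach straight lines to the origin, and its fluid cost tends to $|x|W(x)/(2(1-\rho))$. By Steps 1 and 2, there are rigid laws whose cost is arbitrarily close to this.

Now take $K=3$ and, in a suitable unit of time, let $\lambda=1/2$, $\sum_k\mu_k^{-1}=1$, and $\mu_3^{-1}=\theta^2$. From $x=(\theta,0,1)$ the cost above exceeds $\theta$. Last buffer-first served empties buffer 3 by time $\theta^2$, and then drains a population of order $\theta$ in a time of order $\theta$. Its cost is $O(\theta^2)$. Thus, by choice of the rates, the fluid cost of every iterate from this state can exceed the optimum by an arbitrarily large factor.

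## VII. Lines with Several Stations

With several stations, most nonidling trajectories meet the boundary before the network drains. We therefore corrugate only a small region, and use the optimal policy elsewhere.

*Theorem 7.1:* Suppose that A1) holds. There exist a stable deterministic policy $w_0$, scales $r_i\to\infty$, a nonempty open set $G\subset\Omega$, and continuous functions $J<V$ on $G$, with the following properties. For every improving sequence started from $w_0$, and every $n$:

1) the fluid limit of $w_n$ from $x\in G$ follows the same deterministic path as that of $w_0$ until it leaves $G$;
2) $h_n$ has profile $V$ on $G$, while $h_*$ has profile $J$.

In particular, (2) fails.

*Proof:* It suffices to construct a randomized $w_0$, since it may then be replaced by its first PIA iterate.

By Lemma 2.2 and the Arzelà–Ascoli theorem, there are scales $r_i\ge1$ along which $h_*$ has a locally Lipschitz profile $J\ge0$ on $\mathbb R_+^K$. We may assume that $r_{i+1}\ge4r_i$ and $r_{i+1}/r_i\to\infty$.

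Fix $x^\circ\in\Omega$ with $|x^\circ|=1$, and let $p$ be its smallest entry. Apply Section V-A with $T=\tau(x^\circ)$ and the constant field $\bar v=v(\bar u)$, where $\bar u\in\mathcal U$ has positive entries. For a small $L<p/16$, put
$$O=\{z\in\Pi:|z-x^\circ|<L\},\qquad G=\{x:T-L<\tau(x)<T,\ Z(x)\in O\}.$$
Take $\varepsilon$ so small that $G$ lies within $4L$ of $x^\circ$, and that $\tilde v=v(u)$ for an allocation $u$ with positive entries. Choose the frequencies by Lemma 5.1, with $\Sigma=\bar O$, $H_0=J$, and $S_j=R_j$. Define $V=U+J\circ Z$ on $G$. Let $w_0(x)=u(x/r_i)$ for $x\in r_iG$, and let $w_0=w^*$ elsewhere.

*Step 1: $w_0$ is stable.* By Lemma 2.2, there is a constant $c_0$ such that $|P_wh_*-P_{w^*}h_*|\le c_0r$ for every $w$, whenever $r\ge1$ and $|x|\le2r$.

Let $0\le\chi\le1$ be smooth, equal to one within $p/4$ of $x^\circ$, and supported within $p/2$ of $x^\circ$. Let $\vartheta$ be smooth and nonincreasing, with $0\le\vartheta\le3c_0L$ and $\vartheta'=-c_0$ on $[T-L,T]$. Then $g=\chi\cdot(\vartheta\circ\tau)$ satisfies
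$$\nabla g\cdot v(a)\le-c_0\mathbf 1_G+C_1L\,\mathbf 1_{\operatorname{supp}\chi},\qquad a\in\mathcal U,$$
where $C_1$ does not depend on $L$. Take $L$ so small that $C_1L\le1/4$.

The function $\sum_ir_i^2g(x/r_i)$ has bounded second derivatives, since its terms have disjoint supports. On the $i$th support all buffers are nonempty, and $|x|\ge r_i/2$. By Taylor's formula and (3), the function $f=h_*+\sum_ir_i^2g(\cdot/r_i)$ satisfies
$$P_{w_0}f\le f-\tfrac12|x|+C .$$
Stability follows from Lemma 2.1.

*Step 2: Each $h_n$ has profile $J$ on $O$.* By (5), it is enough to show that $\limsup h_0(x^i)/r_i^2\le J(z)$ when $x^i/r_i\to z\in O$. We take $L$ so small that $J$ varies by less than $p/8$ within distance $4L$ of $x^\circ$.

Let $\phi$ be a fluid limit of $w_0$ from $z$. For $0<t\le p/4$ we have $\phi(t)\in\Omega$ and $|\phi(t)|\ge1/2$. By F1), $\tau(\phi(t))>T$ at these times, so that $\phi(t)\notin\bar G$.

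Let $G'$ be a compact subset of $\mathbb R_+^K\setminus(\bar G\cup\{0\})$. Since $r_{i+1}/r_i\to\infty$, we have $w_0=w^*$ on $r_iG'$ for large $i$. Lemma 4.2, with $f_i=h_*$, then gives
$$J(\phi(t))+\int_0^t|\phi(t')|\,dt'\le J(z)$$
up to the first positive time at which $\phi\in\bar G\cup\{0\}$. For $t\ge p/4$ this forces $J(\phi(t))\le J(z)-p/8$, so the path cannot return to $\bar G$ before reaching zero. Hence for each $\epsilon>0$ it enters $\{|x|<\epsilon\}$ by time $J(z)/\epsilon$, at a cost of at most $J(z)$.

Stop the chain when $|\Phi_t|<\epsilon r_i$, or at time $\lceil r_i(1+J(z)/\epsilon)\rceil$ if that comes first. By Poisson's equation, $h_0(x^i)$ is at most the expectation of the accumulated cost plus the terminal value of $h_0$. After division by $r_i^2$, this random variable is bounded. Along a.s. convergent versions of the scaled paths, its limit superior is at most $J(z)+C\epsilon^2$. Apply Fatou's lemma and let $\epsilon\downarrow0$.

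*Step 3: Induction on $n$.* The integral curve of $\tilde v$ from $x\in G$ remains in $G$ until it reaches $Z(x)\in O$. Suppose that every fluid limit of $w_n$ from $G$ follows such a curve. Iterating Poisson's equation for $\lceil r_i(T-\tau(x))\rceil$ steps, and using Step 2, shows that $h_n$ has profile $U+J\circ Z=V$ on $G$. For $n=0$ the supposition holds by F2).

Let $\phi$ be a fluid limit of $w_{n+1}$. By (4) and Lemma 4.2, the function (7) with $F=V$ is locally calm while $\phi\in G$. By (10), $V-H\circ Z$ is smooth on $G$. Lemma 5.1 then shows that $Z(\phi(t))$ is constant until $\phi$ leaves $G$. By F1), $\phi$ follows the integral curve of $\tilde v$, which completes the induction.

Finally, $J<V$ on $G$ by Lemma 5.2. □

## VIII. Conclusions and Extensions

The PIA converges at every state of a re-entrant line, yet it may make no progress on the fluid scale. For a single station, the possibility of this failure is determined by the number of buffers: it never occurs with two, and it is generic in $\mathcal F$ with three or more. Several questions remain.

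1) The laws shown to stall forever have rough value functions. We do not know whether (2) can fail for a fixed smooth law in $\mathcal F$, or for a static priority initial policy.
2) In the setting of Theorem 6.1, the number of iterations needed to bring $h_n(x)-h_*(x)$ below $\gamma|x|^2$ tends to infinity with $|x|$. The proof gives no rate.
3) Lines with several stations which violate A1) are not covered. Whether (2) can fail for them is open.

## Appendix: Poisson's Equation and the Optimality Equation

*Proof of Lemma 2.1:* Under a nonidling policy, the network empties from $x$ within $K|x|$ steps with probability at least $(\min_k\mu_k)^{K|x|}$. Hence for a finite set $F$, the expected number $n_F(x)$ of visits to $F$ before time $\sigma$ is bounded, uniformly in $x$ and $w$.

For 1), assume that $f\ge0$. There is a finite set $F$ with $P_wf\le f-\frac\gamma2|x|+|b|\mathbf 1_F$. Summing up to time $\sigma$ gives $\frac\gamma2Q_w\le f+|b|\,n_F$.

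For 2), we have $-\eta_wn_F\le h_w\le Q_w$, with $F=\{|x|\le\eta_w\}$. Add a constant to $h_w$ to obtain $f\ge1$. By concavity,
$$P_w\sqrt f\le\sqrt f-\frac{|x|-\eta_w}{2\sqrt f}.$$
The last fraction is bounded away from zero off a finite set. Summing as before gives $\mathsf E_x[\sigma]\le C|x|$.

For 3), note that $Q_w(x)\ge|x|^2/2$, since at most one customer leaves per step. Thus for $f\in\mathcal Q$,
$$\mathsf E_x\big[|f(\Phi_n)|\mathbf 1_{\{\sigma>n\}}\big]\le C\,\mathsf E_x\big[Q_w(\Phi_n)\mathbf 1_{\{\sigma>n\}}\big]\to0 ,$$
and Dynkin's formula gives
$$f(x)-f(0)=\lim_{n\to\infty}\mathsf E_x\Big[\sum_{t<\sigma\wedge n}(f-P_wf)(\Phi_t)\Big]. \tag{14}$$
This yields the bound on $h_w$. At the origin we have $\lambda h_w(e^1)=\eta_w$ and $\lambda(f(e^1)-f(0))\le b$. The bound at $e^1$ then gives $(b-\eta_w)(1+\lambda\mathsf E_{e^1}[\sigma])\ge0$. The reversed case is identical.

For 4), apply the proof of 1) to $P_wW^2\le W^2-2(1-\rho)W+C$. All constants are independent of $w$, and $\eta_w\le\lambda Q_w(e^1)$. □

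*Proof of Lemma 2.2:* We use the vanishing discount method of [16]. Call $f$ *monotone* if $\Delta_kf(x)\le0$ whenever $k\ge1$ and $x_k\ge1$. For a monotone $f$, the minimum of $P_af$ over actions $a$ is unchanged if idling is allowed.

This minimum is again monotone. To see this, let $a$ be a minimizing action at $x$, and use it also at $x+\delta_k$. If $a_k=x_k=1$, idle in place of serving buffer $k$. The two expectations can then be compared term by term. By value iteration, the discounted value function $V_\beta$ is monotone for each $\beta<1$.

Let $w$ be any stable policy. Following $w$ until time $\sigma$ shows that $0\le V_\beta-V_\beta(0)\le Q_w$. Also, $(1-\beta)V_\beta(0)=\beta\lambda(V_\beta(e^1)-V_\beta(0))$ is bounded. Along a subsequence $\beta\uparrow1$ we obtain a monotone solution of (3) with $0\le h_*\le Q_w$.

By Lemma 2.1, any solution of (3) of the stated kind is the relative value function of its minimizing policy, and that policy is stable. Given two solutions, apply the reversed form of part 3) to each in turn. This shows first that the constants agree, and then that the functions agree.

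Finally, the action $w^*(x)$ may be used at $x+e^1$ if idling is allowed. Hence $D=\Delta_0h_*$ satisfies $D\le1+P_{w^*}D$, and (14) gives $D(x)\le D(0)+\mathsf E_x[\sigma]\le C(1+|x|)$. By monotonicity, $0\le h_*(x+e^k)-h_*(x)\le D(x)$. □
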